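# Fast rates for dual optimal stopping under model uncertainty via stopping and averaging of martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variance-penalised dual Monte Carlo methods for optimal stopping under model uncertainty. For uniformly bounded dual variables, Belomestny, Hübner and Krätschmer gave an error bound of order $\sqrt{\gamma_n}+n^{-1/2}$, where $n$ is the number of paths and $\gamma_n$ is an entropy fixed point. Under further zero-variance and identifiability conditions, their bound becomes $\gamma_n+n^{-1/2}$. We show that the average of two empirical minimisers over a net attains $\gamma_n+n^{-1}$ without these further conditions. For continuous martingales and a bounded reward, we also remove the boundedness of the dual variables, at the cost of logarithmic factors. If the $L^2$-entropy then grows at most like $\varepsilon^{-\ell}$ with $\ell<2$, a refined procedure attains the rate $(n^{-1}\log^2 n)^{2/(2+\ell)}$. This is minimax optimal, including the logarithm, among rules that use only the simulated dual variables and always return an upper biased estimator. For linear families of continuous martingales, no net is needed.

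**Keywords** Model uncertainty · Optimal stopping · Dual representation · Aggregation · Covering numbers · Minimax rates

**Mathematics Subject Classification (2020)** 60G40 · 62C20 · 65C05 · 91G60

## 1 Introduction

This paper deals with Monte Carlo upper bounds for

$$V_0=\sup_{\tau\in\mathcal T}\ \sup_{Q\ll P}\big(E_Q[Y_\tau]-E[\Phi(dQ/dP)]\big).\tag{1.1}$$

Here $Y$ is a reward process, $\mathcal T$ is the set of stopping times with values in $[0,T]$, and the convex function $\Phi$ penalises departures from the reference measure $P$. Standard optimal stopping and stopping under average value at risk are special cases. Belomestny and Krätschmer [8] extended the duality of Rogers [21] and Haugh and Kogan [13] to (1.1). Under regularity assumptions, $V_0$ is the infimum, over real numbers $x$ and martingales $M$ starting at zero, of the expectation of the *dual variable*

$$Z(x,M)=\sup_{t\in[0,T]}\big(\Phi^*(x+Y_t)-x-M_t\big).$$

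In practice, $(x,M)$ is chosen from a given family on the basis of $n$ training paths, and $E[Z(x,M)]$ is then estimated on new paths. Both the mean and the variance of $Z$ affect the result. Belomestny, Hübner and Krätschmer [6] therefore minimise the empirical version of $E[Z]+\lambda\operatorname{Var}[Z]$. Their main results bound the excess of this criterion over its minimum in the family. The bounds involve the fixed point $\gamma_n$ of the $L^1$-entropy, defined in (2.3) below.

- If the dual variables are uniformly bounded, the excess is of order $\sqrt{\gamma_n}+n^{-1/2}$ [6, Theorem 3.1].
- Suppose moreover that the best dual variable has zero variance, that the minimum is well separated, and that the mean grows linearly around it. Then the order is $\gamma_n+n^{-1/2}$ [6, Theorem 3.3].

These assumptions are demanding. The zero-variance condition is obtained in [6] by requiring the family to contain an exact solution of the dual problem. Boundedness already fails when $M$ is a Brownian motion.

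Our contribution has three parts. First, we obtain the order $\gamma_n+n^{-1}$ under boundedness alone (Theorem 3.1). For this we solve a second empirical problem and average the two solutions.

Second, for continuous martingales we remove boundedness without imposing a tail condition on the martingales in its place (Theorems 3.3 and 3.4). Only the tails of the reward enter the bounds. The key fact is that, for a bounded reward, every such dual variable can be capped at one of $O(\log n)$ fixed levels so that it still gives an upper bound for $V_0$, while the criterion increases by only $O(n^{-1}\log n)$.

Third, we prove minimax lower bounds (Theorem 5.1). For bounded rewards and $L^2$-entropy exponent $\ell<2$, they identify the exact price of unbounded dual variables: the optimal rate changes from $n^{-2/(2+\ell)}$ to $(n^{-1}\log^2n)^{2/(2+\ell)}$. For the smoothness classes in [6], these rates are faster than $n^{-1/2}$, whereas the rate given there without the zero-variance and identifiability conditions is at best $n^{-1/4}$.

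Our estimator differs from that of [6], and Proposition 5.2 shows that a change is unavoidable. As in the proofs of [6], we work with nets of the parameter set. Theorem 4.2 dispenses with them for linear families. We do not analyse the computational cost of the minimisations.

Let us relate this to other work. Empirical minimisation of the dual mean was studied by Desai et al. [11]. Belomestny [3] added a standard deviation penalty. Under an almost sure bound on quadratic variations, he controlled the error by a multiple of the distance to a surely optimal martingale, up to a logarithm. For a fixed misspecified family, this does not give convergence to the best value in the family. Other empirical criteria were proposed in [4, 5]. Belomestny et al. [7] obtained fast rates for variance minimisation over bounded classes with a common mean, when the class is convex or contains a constant. Classes of dual variables in general have none of these properties.

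The statistical tools come from aggregation in least squares regression. Our averaging step is a variant of Audibert's star algorithm [1], and is related to $Q$-aggregation [10] and to midpoint estimators (see [16]). Its analysis uses an offset inequality of the type introduced by Liang et al. [17]. Theorem 3.4 follows the aggregation-of-leaders scheme of Rakhlin et al. [20], who obtained the exponent $2/(2+\ell)$ in bounded regression under empirical entropy bounds. We combine it with robust estimation along a chain, an idea found in Bartl and Mendelson [2]. Heavy tails in regression have been treated through moment equivalence (Mendelson [18]) or by clipping predictions (Mourtada et al. [19]). We assume no moment equivalence, and plain clipping of $Z$ would destroy the inequality $E[Z]\ge V_0$. To our knowledge, the capping result which overcomes this (Proposition 3.2) and the matching lower bound are new.

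Section 2 fixes the setting, and Sect. 3 contains the algorithm and the main results. These are specialised in Sect. 4 and complemented by lower bounds in Sect. 5. All proofs are in Sects. 6–8.

## 2 Setup

Let $0<T<\infty$, and let $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ satisfy the usual conditions. The reward $Y$ is nonnegative, adapted and right-continuous. The function $\Phi:[0,\infty)\to(-\infty,\infty]$ is convex and lower semicontinuous, with $\Phi(z)/z\to\infty$ as $z\to\infty$ and $\Phi(1)=0$. The normalisation in [6] differs by an additive constant, which shifts $V_0$ and all dual variables by the same amount. In (1.1), only measures with finite penalty are admitted.

The conjugate $\Phi^*(y)=\sup_{z\ge0}(yz-\Phi(z))$ is finite and convex. Put

$$H^x_t:=\Phi^*(x+Y_t)-x\ \ge\ Y_t\ \ge\ 0 .$$

We assume throughout that $E[\sup_tH^x_t]<\infty$ for every $x\in\mathbb R$. Let $\mathcal M_0$ be the set of right-continuous martingales with $M_0=0$ and $E[\sup_t|M_t|]<\infty$. For $M\in\mathcal M_0$, the variable $Z(x,M)=\sup_t(H^x_t-M_t)$ is nonnegative and integrable. Young's inequality and optional sampling give

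$$E_Q[Y_\tau]-E[\Phi(dQ/dP)]\le E[H^x_\tau]=E[H^x_\tau-M_\tau]\le E[Z(x,M)].\tag{2.1}$$

We call an $\mathcal F_T$-measurable integrable variable $U$ a *dual bound* if $U\ge Z(x,M)$ a.s. for some $x\in\mathbb R$ and $M\in\mathcal M_0$. By (2.1), every dual bound satisfies $E[U]\ge V_0$. Since $Z$ is convex in $(x,M)$, the average of two dual bounds is again a dual bound. For fixed $\lambda>0$, the criterion is

$$\mathcal Q_\lambda(U):=E[U]+\lambda\operatorname{Var}[U].\tag{2.2}$$

**Remark 2.1** A square-integrable dual bound $U\ge Z(x,M)$ can be turned into the dual variable of a single martingale with arbitrarily small loss. Adjoin an independent centred variable $\zeta$, revealed at time $T$, which equals $1$ with probability $1-\varepsilon$ and $1-1/\varepsilon$ otherwise. Put $M'_t=M_t$ for $t<T$ and $M'_T=M_T-\zeta(U-H^x_T+M_T)$. Then $M'$ is a martingale, $0\le Z(x,M')\le U$, and $Z(x,M')=U$ on $\{\zeta=1\}$. Hence $E[(U-Z(x,M'))^2]\le\varepsilon E[U^2]$, so that $\mathcal Q_\lambda(Z(x,M'))\to\mathcal Q_\lambda(U)$ as $\varepsilon\to0$. For simulation, it is simpler to use $U$ itself.

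Fix a compact set $K\subset\mathbb R$ and a family $\{M(\psi):\psi\in\Psi\}\subset\mathcal M_0$. For $\theta=(x,\psi)\in\Theta:=K\times\Psi$, write $Z(\theta)=Z(x,M(\psi))$. The benchmark is

$$\mathcal Q^*_\lambda:=\inf_{\theta\in\Theta}\mathcal Q_\lambda(Z(\theta)).$$

For $p\in\{1,2\}$, let $\mathcal N_p(\varepsilon)$ be the least size of an $\varepsilon$-net of $\Theta$ for the distance $\|Z(\theta)-Z(\theta')\|_{L^p}$. As in [6], set

$$\gamma_n:=\inf\{\varepsilon>0:\log\mathcal N_1(\varepsilon)\le n\varepsilon\}.\tag{2.3}$$

## 3 Two-step dual empirical minimisation

Take $n\ge2$ independent training paths. For a random variable $g$, denote its values on these paths by $g^{(1)},\dots,g^{(n)}$, and put

$$V_n(g):=\frac1{n(n-1)}\sum_{i<j}(g^{(i)}-g^{(j)})^2,\qquad \mathcal Q_{\lambda,n}(g):=\frac1n\sum_{i=1}^ng^{(i)}+\lambda V_n(g).$$

The *two-step estimator* over a class $\mathcal G$ of random variables is

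$$\hat g:=\frac{g_1+g_2}2,\qquad g_1\in\operatorname*{arg\,min}_{g\in\mathcal G}\mathcal Q_{\lambda,n}(g),\qquad g_2\in\operatorname*{arg\,min}_{g\in\mathcal G}\Big(\mathcal Q_{\lambda,n}(g)-\frac\lambda4V_n(g-g_1)\Big).\tag{3.1}$$

The first minimisation is that of [6]. The second favours candidates which differ from $g_1$, because averaging with them reduces the variance.

When $\mathcal Q_\lambda$ is applied to a data-dependent variable, it is computed on a new path with the training sample held fixed. Probability statements refer to the training sample, and $\delta\in(0,1)$. If $\gamma_n<\infty$, let $\Theta_n$ be a minimal $L^1$-net of radius $\gamma_n+1/n$.

**Theorem 3.1** *Suppose that all $Z(\theta)$ take values in a fixed interval of length $b$, and put $A:=1+2\lambda b$. Let $\hat U$ be the two-step estimator over $\{Z(\theta):\theta\in\Theta_n\}$. Then $\hat U$ is a dual bound, and with probability at least $1-\delta$,*

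$$\mathcal Q_\lambda(\hat U)\le\mathcal Q^*_\lambda+\Big(A+\frac{20A^2}\lambda\Big)\Big(\gamma_n+\frac{\log(6/\delta)}n\Big).$$

We now drop boundedness. Fix $B>0$ and an integer $m\ge1$. For $z\ge0$ and $j=0,\dots,m$, define

$$\chi_j(z):=z+\big(z-(j-1)B\big)^+-2(z-jB)^+ .$$

This function is nondecreasing and $2$-Lipschitz. It equals $z$ for $z\le(j-1)B$ and $(j+1)B$ for $z\ge jB$, and it satisfies $\chi_j(z)\ge z$ for $z\le(j+1)B$. In particular, $\chi_0\equiv B$. In the unbounded case, we use the notation

$$b:=(m+1)B,\qquad A:=1+2\lambda b,\qquad\Delta_B:=\sup_{x\in K}\sup_{t\in[0,T]}(H^x_t-B)^+,$$

$$R:=2^{1-m}AB+A\,E[\Delta_B]+\lambda E[\Delta_B^2].\tag{3.2}$$

Note that $R$ does not depend on the martingales.

**Proposition 3.2** *1) Let $x\in K$, let $M\in\mathcal M_0$ be continuous, and put $\sigma:=\inf\{t:H^x_t-M_t>jB\}\wedge T$. Then the stopped martingale $M^\sigma$ satisfies*

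$$Z(x,M^\sigma)\le\chi_j(Z(x,M))+\Delta_B .$$

*Hence the right-hand side is a dual bound.*

*2) Every integrable random variable $Z\ge0$ satisfies*

$$\min_{0\le j\le m}\mathcal Q_\lambda(\chi_j(Z))\le\mathcal Q_\lambda(Z)+2^{1-m}AB .$$

The right level $j$ depends on the law of $Z$, so we let the algorithm choose it.

**Theorem 3.3** *Suppose that all $M(\psi)$ are continuous and that $\gamma_n<\infty$. Let $\hat g$ be the two-step estimator over $\{\chi_j(Z(\theta)):0\le j\le m,\ \theta\in\Theta_n\}$. Then $\hat U:=\hat g+\Delta_B$ is a dual bound, and with probability at least $1-\delta$,*

$$\mathcal Q_\lambda(\hat U)\le\mathcal Q^*_\lambda+\Big(2A+\frac{20A^2}\lambda\Big)\Big(\gamma_n+\frac{\log(6(m+1)/\delta)}n\Big)+R .$$

If $Y$ is bounded, we can choose $B$ with $\Delta_B=0$ and take $m=\lceil\log_2n\rceil$. The error is then of order

$$\log^2n\,\Big(\gamma_n+\frac{\log\log n+\log(1/\delta)}n\Big).$$

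An entropy bound in $L^2$ gives a better exponent.

**Theorem 3.4** *Suppose that $\log\mathcal N_2(\varepsilon)\le a\varepsilon^{-\ell}$ for $\varepsilon\in(0,1]$, where $a>0$ and $\ell\in(0,2)$. Assume either the setting of Theorem 3.3, or that of Theorem 3.1, in which case we put $m=0$ and $R=0$. For $n\ge\max(4,A^2)$, the dual bound $\hat U$ constructed in Sect. 6.5 satisfies, with probability at least $1-\delta$,*

$$\mathcal Q_\lambda(\hat U)\le\mathcal Q^*_\lambda+C\bigg(\Big(\frac{A^2}n\Big)^{\frac2{2+\ell}}+\frac{A^2\log(2(m+1)/\delta)}n\bigg)+R,$$

*where $C$ depends only on $a$, $\ell$ and $\lambda$.*

This estimator uses half of the sample to produce a short list of candidates, and applies (3.1) to that list with the other half.

**Remark 3.5** If $\mathcal Q^*_\lambda$ is attained at some $\theta^*$ with $Z(\theta^*)\le(m-1)B$, then $\chi_m(Z(\theta^*))=Z(\theta^*)$, and the first term of $R$ may be omitted. In particular, let $\Delta_B=0$, so that $V_0\le B$, and suppose that $Z(\theta^*)=V_0$ a.s. for some $\theta^*$. Then $m=2$ suffices and no logarithmic factors appear, even if the other dual variables are unbounded.

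## 4 Specification of the class $\Psi$

Let $S$ be a $d$-dimensional diffusion driven by a Brownian motion $W$, and let $\pi_t$ be the density of $S_t$. Consider

$$M_t(\psi)=\int_0^t\psi(u,S_u)\,dW_u,\qquad\|\psi\|_\pi^2:=\int_0^T\!\!\int_{\mathbb R^d}|\psi(t,y)|^2\pi_t(y)\,dy\,dt<\infty .$$

We assume that the covering numbers of $\Psi$ satisfy, for some $\ell\in(0,2)$,

$$\log\mathcal N(\Psi,\|\cdot\|_\pi,\varepsilon)=O(\varepsilon^{-\ell})\qquad\text{as }\varepsilon\to0.\tag{4.1}$$

Smoothness enters the proofs of [6, Theorems 4.1 and 4.2] only through a bound of this form. With $r=\min(1/(1+\ell),1/2)$, the rates given there are $n^{-r/2}$ under boundedness, and $n^{-r}$ under the additional zero-variance and identifiability conditions.

**Theorem 4.1** *Assume (4.1) and fix $\delta\in(0,1)$. In each case below, there is a constant $C$ such that for all large $n$, the dual bound of Theorem 3.4, with suitable parameters, satisfies $\mathcal Q_\lambda(\hat U)\le\mathcal Q^*_\lambda+Cr_n$ with probability at least $1-\delta$.*

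*1) If the $Z(\theta)$ are uniformly bounded, then $r_n=n^{-2/(2+\ell)}$.*

*2) If $Y$ is bounded, then $r_n=(n^{-1}\log^2n)^{2/(2+\ell)}$.*

*3) If $\sup_tH^x_t$ has moments of all orders for each $x\in\mathbb R$, then $r_n=n^{-2/(2+\ell)+\eta}$ for any fixed $\eta\in(0,1/2)$.*

For example, suppose that the functions $\psi\sqrt\pi$ have extensions $f$ to $\mathbb R^{d+1}$ for which $(1+|\cdot|^2)^{\beta/2}f$ stays bounded in the $L^2$-Sobolev space of order $s$, where $\beta>s>(d+1)/2$. Then (4.1) holds with $\ell=(d+1)/s$; see Edmunds and Triebel [12, Sect. 4.3]. The exponent $2/(2+\ell)$ becomes $2s/(2s+d+1)$. It exceeds $1/2$ and tends to $1$ as $s\to\infty$, so the saturation at $1/4$ and $1/2$ in [6] disappears. Case 3) covers max-call options on geometric Brownian motions under average value at risk.

Numerical work usually relies on linear families. For these, we can minimise over the whole parameter set. Choose $k_0$ with $K\subset[-k_0,k_0]$ and put

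$$\Lambda:=\sup_t\max\big(H_t^{-k_0-1},H_t^{k_0+1}\big).$$

**Theorem 4.2** *Let $M^1,\dots,M^D\in\mathcal M_0$ be continuous. Let $M(\psi)=\sum_i\psi_iM^i$ for $\psi\in\Psi=[-\rho,\rho]^D$, where $\rho\ge k_0$, and put $\Gamma:=\Lambda+\sum_i\sup_t|M^i_t|$. Let $\hat g$ be a measurable two-step estimator over $\{\chi_j(Z(\theta)):0\le j\le m,\ \theta\in K\times\Psi\}$. Then $\hat U:=\hat g+\Delta_B$ is a dual bound, and with probability at least $1-\delta$,*

$$\mathcal Q_\lambda(\hat U)\le\mathcal Q^*_\lambda+\frac{5A}n+\frac{20A^2}{\lambda n}\Big((D+1)\log\big(2+4n\rho E[\Gamma]\big)+\log\frac{2(m+1)}\delta\Big)+R .$$

For a bounded reward, this gives the order $n^{-1}\log^3n$. The basis martingales enter only through their number and the logarithm of a first moment.

## 5 Lower bounds

The lower bounds hold already for standard stopping, where $\Phi(z)=\infty$ for $z\ne1$ and $H^x=Y$. Fix $\lambda,B>0$ and take $K=\{0\}$. A *model* with finite index set $\Theta$ consists of a Brownian filtration, a reward with values in $[0,B]$, and continuous martingales $M(\theta)\in\mathcal M_0$ for $\theta\in\Theta$.

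A *rule* is a real measurable function $\hat U$ of the training data $\mathcal D_n=(Z^{(i)}(\theta))_{i\le n,\theta\in\Theta}$ and of the vector $(Z(\theta))_{\theta\in\Theta}$ on a new path. We call it *valid* if $E[\hat U\mid\mathcal D_n]\ge V_0$ a.s. in every model in which this vector takes finitely many values. Once their nets are fixed, all the estimators of Sect. 3 are valid rules.

**Theorem 5.1** *Let $p\in\{1,2\}$ and $\ell>0$. There is $c=c(\lambda,B,p,\ell)>0$ such that for all large $n$, one can find a finite set $\Theta$ and finitely many models with the following properties. They share the same distances $\|Z(\theta)-Z(\theta')\|_{L^p}$ and satisfy $\log\mathcal N_p(\varepsilon)\le\varepsilon^{-\ell}$ for all $\varepsilon>0$. For every valid rule, in at least one of these models,*

$$\mathcal Q_\lambda(\hat U)-\mathcal Q^*_\lambda\ge c\Big(\frac{\log^2n}n\Big)^{\frac p{p+\ell}}$$

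*with probability at least $1/7$. If the models must also satisfy $0\le Z(\theta)\le B$, the same holds with the lower bound $c\,n^{-p/(p+\ell)}$.*

Since the distances are common to all the models, knowledge of the nets does not help a rule. Thus Theorem 3.1 is rate optimal under polynomial $L^1$-entropy. Theorem 3.4 is rate optimal both for bounded dual variables and for bounded rewards, including the logarithm. For Theorem 3.3 with a bounded reward, a logarithmic gap remains. These statements concern the worst family with a given entropy, not a particular Sobolev class.

The next result shows that neither the averaging nor the capping can simply be left out. Its first part is the analogue of the known suboptimality of selectors in aggregation; see Juditsky et al. [15].

**Proposition 5.2** *Let $|\Theta|=2$, $n\ge2$ and $\kappa:=\min(B/9,1/(8\lambda))$.*

*1) There are two models with $0\le Z(\theta)\le B$ such that every rule of the form $\hat U=Z(\hat\theta(\mathcal D_n))$ satisfies $\mathcal Q_\lambda(\hat U)-\mathcal Q_\lambda^*\ge\kappa/(4\sqrt n)$ with probability at least $1/4$ in one of them.*

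*2) There are two models with $E[Z(\theta)^2]\le1$ such that every convex combination $\hat U$ of the two dual variables, with weights depending on $\mathcal D_n$, satisfies $\mathcal Q_\lambda(\hat U)-\mathcal Q_\lambda^*\ge\lambda/8$ with probability at least $1/2$ in one of them.*

## 6 Proofs of the main results

### 6.1 Preparations and notation

In Sects. 6.1 and 6.2, the members of $\mathcal G$ take values in a fixed interval of length $b$, and $A=1+2\lambda b$. A prime denotes evaluation on an independent second path. For a symmetric function $k$ of two paths, $U_n(k)$ is its average over all pairs of distinct training paths. The kernel

$$q_g:=\frac{g+g'}2+\frac\lambda2(g-g')^2$$

satisfies $E[q_g]=\mathcal Q_\lambda(g)$ and $U_n(q_g)=\mathcal Q_{\lambda,n}(g)$. For $f,g$ with values in the given interval,

$$|q_g-q_f|\le\frac A2\big(|g-f|+|g'-f'|\big),\qquad|\mathcal Q_\lambda(g)-\mathcal Q_\lambda(f)|\le A\,E[|g-f|].\tag{6.1}$$

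**Lemma 6.1** *For every $f\in\mathcal G$, we have $\mathcal Q_{\lambda,n}(\hat g)+\frac\lambda{10}V_n(\hat g-f)\le\mathcal Q_{\lambda,n}(f)$.*

*Proof* The map $V_n$ is a nonnegative quadratic form. By the parallelogram identity and (3.1),

$$\begin{aligned}\mathcal Q_{\lambda,n}(\hat g)&=\tfrac12\mathcal Q_{\lambda,n}(g_1)+\tfrac12\Big(\mathcal Q_{\lambda,n}(g_2)-\tfrac\lambda4V_n(g_2-g_1)\Big)-\tfrac\lambda8V_n(g_2-g_1)\\&\le\mathcal Q_{\lambda,n}(f)-\tfrac\lambda8\big(V_n(f-g_1)+V_n(g_2-g_1)\big).\end{aligned}$$

Since $\hat g-f=(g_1-f)+\frac12(g_2-g_1)$, the Cauchy–Schwarz inequality gives $V_n(\hat g-f)\le\frac54(V_n(f-g_1)+V_n(g_2-g_1))$. □

### 6.2 An oracle inequality for the two-step estimator

The extra variance term in Lemma 6.1 absorbs the square-root term in Bernstein's inequality. This is why no identifiability condition is needed.

**Proposition 6.2** *Let $\mathcal G$ be the union of $N$ cells. Suppose that for each cell $i$, there are $f_i\in\mathcal G$ and a random variable $0\le e_i\le b$ with $E[e_i]\le\varepsilon$, such that $|g-f_i|\le e_i$ for all $g$ in the cell. Then for each fixed $f\in\mathcal G$, with probability at least $1-\delta$,*

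$$\mathcal Q_\lambda(\hat g)\le\mathcal Q_\lambda(f)+5A\varepsilon+\frac{20A^2}{\lambda n}\log\frac{2N}\delta .$$

*If $|\mathcal G|\le N$, this holds with $\varepsilon=0$.*

*Proof* Put $u=\log(2N^2/\delta)$ and $r=\lfloor n/2\rfloor\ge n/3$. For $g$ with values in the given interval, set $h=g-f$, $s^2=\operatorname{Var}[h]$, $w=(11g+9f)/10$ and

$$k_g:=q_g-q_f+\frac\lambda{20}(h-h')^2=\frac{h+h'}2+\frac\lambda2(h-h')(w-w').$$

As $|h|\le b$ and $|w-w'|\le2b$, we have

$$|k_g|\le Ab,\qquad\sqrt{\operatorname{Var}[k_g]}\le\frac s{\sqrt2}+\sqrt2\lambda bs=\frac{As}{\sqrt2}.$$

By Theorem A.1, with probability at least $1-e^{-u}$,

$$\mathcal Q_\lambda(g)-\mathcal Q_\lambda(f)+\frac\lambda{10}s^2=E[k_g]\le U_n(k_g)+As\sqrt{\frac ur}+\frac{2Abu}{3r}.$$

Using $As\sqrt{u/r}\le\lambda s^2/10+5A^2u/(2\lambda r)$ and $2b\le A/\lambda$, we get

$$\mathcal Q_\lambda(g)-\mathcal Q_\lambda(f)\le U_n(k_g)+\frac{9A^2u}{\lambda n}.\tag{6.2}$$

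Since $\operatorname{Var}[e_i]\le b\varepsilon$, Theorem A.1 also shows that with probability at least $1-e^{-u}$,

$$\frac1n\sum_{l=1}^ne_i^{(l)}\le\varepsilon+\sqrt{\frac{2b\varepsilon u}n}+\frac{bu}{3n}\le2\varepsilon+\frac{bu}n.\tag{6.3}$$

With probability at least $1-\delta$, therefore, (6.2) holds for all midpoints $(f_i+f_j)/2$ and (6.3) holds for all $i$. We work on this event.

Let $g_1,g_2$ lie in the cells $i,j$. Put $\tilde g=(f_i+f_j)/2$ and $e=(e_i+e_j)/2$, so that $|\hat g-\tilde g|\le e$. By (6.1) and the definition of $k_g$,

$$|k_{\tilde g}-k_{\hat g}|\le\Big(\frac A2+\frac{\lambda b}5\Big)(e+e')\le A(e+e').$$

Lemma 6.1 states that $U_n(k_{\hat g})\le0$. Hence (6.3) gives

$$U_n(k_{\tilde g})\le4A\varepsilon+\frac{2Abu}n\le4A\varepsilon+\frac{A^2u}{\lambda n}.$$

Now apply (6.2) to $\tilde g$, and use $\mathcal Q_\lambda(\hat g)\le\mathcal Q_\lambda(\tilde g)+A\varepsilon$ and $u\le2\log(2N/\delta)$. □

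### 6.3 Proof of Proposition 3.2

1) The time $\sigma$ is a stopping time because the filtration and the process $H^x-M$ are right-continuous. Thus $M^\sigma\in\mathcal M_0$. Write $Z=Z(x,M)$. On $\{Z\le jB\}$, we have $\sigma=T$, and so $Z(x,M^\sigma)=Z\le\chi_j(Z)$.

On $\{Z>jB\}$, we have $\chi_j(Z)=(j+1)B$. For $t<\sigma$,

$$-M_t\le H^x_t-M_t\le jB .$$

Therefore $-M_\sigma\le jB$, by continuity if $\sigma>0$ and by $M_0=0$ otherwise. For $t\ge\sigma$, it follows that $H^x_t-M_\sigma\le B+\Delta_B+jB$. This proves the claim.

2) We may assume that $\operatorname{Var}[Z]<\infty$. Put $\mu=E[Z]$. If $\mu\ge B$, take $j=0$. Otherwise, consider the convex function $\varphi(z)=z+\lambda(z-\mu)^2$. Every square-integrable $G$ satisfies $\mathcal Q_\lambda(G)\le E[\varphi(G)]$, with equality for $G=Z$.

For $1\le j\le m$, the slope $a_j:=\varphi'((j+1)B)$ lies in $[1,A]$. For all $z\ge0$,

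$$\varphi(\chi_j(z))-\varphi(z)\le\varphi'(\chi_j(z))\,(\chi_j(z)-z)\le a_j(\chi_j(z)-z).$$

The first inequality is convexity. The second holds for $z\le(j+1)B$ because then $z\le\chi_j(z)\le(j+1)B$, and it is an equality for larger $z$. With $y_j:=E[(Z-jB)^+]$, taking expectations yields

$$\mathcal Q_\lambda(\chi_j(Z))-\mathcal Q_\lambda(Z)\le a_j(y_{j-1}-2y_j).$$

If $y_{j-1}\le2y_j$ for some $j\in\{1,\dots,m\}$, that index proves the claim. If not, the sequence at least halves at each step. Then $y_{m-1}\le2^{1-m}y_0\le2^{1-m}B$, and we take $j=m$. □

### 6.4 Proofs of Theorems 3.1 and 3.3

Put $\varepsilon=\gamma_n+1/n$. By (2.3) and the monotonicity of $\mathcal N_1$, we have $\log|\Theta_n|\le n\varepsilon$.

In Theorem 3.1, $\hat U$ is the average of two dual variables and hence a dual bound. By (6.1), the best element $f$ of the finite class satisfies $\mathcal Q_\lambda(f)\le\mathcal Q^*_\lambda+A\varepsilon$. The result follows from Proposition 6.2, since $1+\log2\le\log6$.

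In Theorem 3.3, $\hat U$ is the average of two dual bounds by Proposition 3.2, 1). The finite class has at most $(m+1)|\Theta_n|$ elements, all with values in $[0,b]$. By Proposition 3.2, 2), (6.1) and the Lipschitz property of $\chi_j$, its best element $f$ satisfies

$$\mathcal Q_\lambda(f)\le\mathcal Q^*_\lambda+2^{1-m}AB+2A\varepsilon .$$

We may assume that $E[\Delta_B^2]<\infty$. For $0\le g\le b$, we have $\operatorname{Cov}(g,\Delta_B)\le bE[\Delta_B]$, and so

$$\mathcal Q_\lambda(g+\Delta_B)\le\mathcal Q_\lambda(g)+A\,E[\Delta_B]+\lambda E[\Delta_B^2].\tag{6.4}$$

Proposition 6.2 and (6.4) complete the proof. □

### 6.5 Proof of Theorem 3.4

Let $\mathcal G$ be the class of all $Z(\theta)$ in the bounded case, and of all $\chi_j(Z(\theta))$ with $0\le j\le m$ in the other case. Put $\varepsilon=(A^2/n)^{1/(2+\ell)}\le1$ and $\varepsilon_i=2^{-i}\varepsilon$, and fix $J\ge1$ with $A\varepsilon_J\le\varepsilon^2$. For $0\le i\le J$, a minimal $\varepsilon_i$-net of $\Theta$ in $L^2$ induces a $2\varepsilon_i$-net $\mathcal G_i$ of $\mathcal G$ with

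$$\log|\mathcal G_i|\le a\varepsilon_i^{-\ell}+\log(m+1).$$

To each $g\in\mathcal G_i$ with $i\ge1$, assign a parent $g^-\in\mathcal G_{i-1}$ with $\|g-g^-\|_{L^2}\le4\varepsilon_i$. Each element of $\mathcal G_J$ is thus joined by a chain to a root in $\mathcal G_0$.

*The estimator.* Put $n_1=\lfloor n/2\rfloor$, $r=\lfloor n_1/2\rfloor\ge n/7$ and

$$s_i=4A\varepsilon_i,\qquad u_i=\log(2^{i+2}|\mathcal G_i|/\delta),\qquad c_i=s_i\sqrt{r/u_i}.$$

For $g\in\mathcal G_i$ with $i\ge1$, clip the kernel $q_g-q_{g^-}$ to $[-c_i,c_i]$. Let $\hat d_i(g)$ be the U-statistic of the clipped kernel on the first $n_1$ paths. The *score* of an element of $\mathcal G_J$ is the sum of the numbers $\hat d_i$ along its chain. For each root with descendants in $\mathcal G_J$, retain one descendant of least score. Call the resulting set $\mathcal L$, and let $\hat g$ be the two-step estimator over $\mathcal L$ based on the remaining paths. Set $\hat U=\hat g$ in the bounded case and $\hat U=\hat g+\Delta_B$ otherwise. As in Sect. 6.4, this is a dual bound.

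*The error of the scores.* By (6.1), the kernel $k=q_g-q_{g^-}$ satisfies $E[k^2]\le s_i^2$. Clipping changes its mean by at most $E[(|k|-c_i)^+]\le s_i^2/(4c_i)$. By Theorem A.1, with probability at least $1-2e^{-u_i}$,

$$\big|\hat d_i(g)-\mathcal Q_\lambda(g)+\mathcal Q_\lambda(g^-)\big|\le\Big(\frac14+\sqrt2+\frac23\Big)s_i\sqrt{\frac{u_i}r}\le3s_i\sqrt{\frac{u_i}r}.$$

These bounds hold for all $i$ and $g$ simultaneously with probability at least $1-\delta/2$.

Put $w=a\varepsilon^{-\ell}+\log(2(m+1)/\delta)$, so that $u_i\le(2^{i\ell}+i+2)w$. On the above event, the score of each $g\in\mathcal G_J$ differs from $\mathcal Q_\lambda(g)-\mathcal Q_\lambda(\text{root of }g)$ by at most

$$\mathcal E:=\sum_{i=1}^J3s_i\sqrt{\frac{u_i}r}\le C_\ell\,A\varepsilon\sqrt{\frac wn}\le C_\ell\Big(\varepsilon^2+\frac{A^2w}n\Big).$$

Here we used that $\sum_i2^{-i}(2^{i\ell}+i+2)^{1/2}<\infty$ for $\ell<2$.

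*Conclusion.* Compare the minimiser of $\mathcal Q_\lambda$ over $\mathcal G_J$ with the element of $\mathcal L$ having the same root. Together with (6.1), this gives

$$\min_{\mathcal L}\mathcal Q_\lambda\le\inf_{\mathcal G}\mathcal Q_\lambda+2A\varepsilon_J+2\mathcal E .$$

Conditionally on the first $n_1$ paths, apply Proposition 6.2 to $\mathcal L$ with $\delta/2$ in place of $\delta$. Since $|\mathcal L|\le|\mathcal G_0|$, we obtain with conditional probability at least $1-\delta/2$ that

$$\mathcal Q_\lambda(\hat g)\le\min_{\mathcal L}\mathcal Q_\lambda+\frac{80A^2w}{\lambda n}.$$

As $A^2\varepsilon^{-\ell}/n=\varepsilon^2$, the bounded case follows. In the other case, Proposition 3.2, 2) and (6.4) contribute the term $R$. □

## 7 Proofs of Theorems 4.1 and 4.2

The map $x\mapsto H^x_t$ is convex and nonnegative. On $[-k_0,k_0]$, it is therefore bounded by $\Lambda$ and is $\Lambda$-Lipschitz. Hence $\Delta_B\le(\Lambda-B)^+$ and

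$$|Z(x,\psi)-Z(x',\psi')|\le\Lambda|x-x'|+\sup_t|M_t(\psi)-M_t(\psi')|.\tag{7.1}$$

*Proof of Theorem 4.1* By (7.1), Doob's inequality and the Itô isometry,

$$\|Z(x,\psi)-Z(x,\psi')\|_{L^2}\le2\|\psi-\psi'\|_\pi .$$

In case 1), $\|Z(x,\psi)-Z(x',\psi)\|_{L^2}^2\le bE[\Lambda]\,|x-x'|$. In cases 2) and 3), $\Lambda\in L^2$. So in all cases, $O(\varepsilon^{-2})$ values of $x$ suffice for an $\varepsilon$-net, and (4.1) implies the entropy assumption of Theorem 3.4.

Case 1) is now immediate. In case 2), choose $B$ with $\Delta_B=0$ and $m=\lceil\log_2n\rceil$. Then $A=O(\log n)$ and $R=O(n^{-1}\log n)$, and the term $(A^2/n)^{2/(2+\ell)}$ dominates.

In case 3), take the same $m$ and $B=n^{\eta/2}$. For $i=1,2$ and every $q>2$, we have $E[\Delta_B^i]\le B^{i-q}E[\Lambda^q]$. Choosing $q$ large gives $R=O(n^{\eta-1}\log n)$. Since $A^2=O(n^\eta\log^2n)$, all terms in Theorem 3.4 are $O(r_n)$. □

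*Proof of Theorem 4.2* By (7.1), $\theta\mapsto\chi_j(Z(\theta))$ is pathwise $2\Gamma$-Lipschitz for the maximum norm. As $\Theta$ is compact, the minima in (3.1) are attained. By (6.1), $\mathcal Q_\lambda$ also attains its minimum over the class, at some $f$.

Divide $[-\rho,\rho]^{D+1}$ into $N_0^{D+1}$ equal cubes, where $N_0=\lceil1+4n\rho E[\Gamma]\rceil$. Each index $j$ and each cube meeting $\Theta$ define a cell. For all cells, we may take the envelope $\min(b,4\rho\Gamma/N_0)$, whose mean is at most $1/n$. Apply Proposition 6.2 to $f$ with $N\le(m+1)N_0^{D+1}$. Proposition 3.2 and (6.4) then give the result. □

## 8 Proofs of the lower bounds

### 8.1 Construction of the models

Let $\kappa=\min(B/9,1/(8\lambda))$, let $m,k\ge1$ be integers, and put $\Theta=\{-1,1\}^k$. Denote the coordinates on $\{0,\dots,m\}\times\{1,\dots,k\}\times\{-1,1\}$ by $(X,I,\xi)$. Set

$$z(\theta):=\kappa\big(6+X+\theta_I\,\xi\,1_{\{X=m\}}\big).$$

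Then $z(\theta)\ge6\kappa$ and $\kappa(5+X)\le z(\theta)\le\kappa(7+X)$.

**Lemma 8.1** *Let $\nu$ be a law of $(X,I,\xi)$ with full support such that*

$$E_\nu[X-j\mid X\ge j]\le3\qquad\text{for }0\le j\le m.\tag{8.1}$$

*Then there is a model in which $(Z(\theta))_\theta$ has the law of $(z(\theta))_\theta$ under $\nu$, and $V_0=v:=\min_\theta E_\nu[z(\theta)]$.*

*Proof* Bounding the minimum by the average over $\theta$, we get $6\kappa\le v\le\kappa(6+E_\nu[X])\le B$. Let $Y$ equal $6\kappa$ on $[0,T/2)$, zero on $[T/2,T)$, and $v$ at $T$. Then $V_0=v$.

Choose $T/2=t_0<\dots<t_{m+1}=T$, and generate $(X,I,\xi)$ with law $\nu$ as follows. For $j=1,\dots,m$, on $\{X\ge j-1\}$, use the Brownian increment over $[t_{j-1},t_j]$ to decide whether $X\ge j$. Use the last increment to draw $(I,\xi)$ given $X$. Define the centred variables and the martingales

$$N(\theta):=z(\theta)-v-\frac{E_\nu[z(\theta)]-v}{\nu(X=0)}1_{\{X=0\}},\qquad M_t(\theta):=-E[N(\theta)\mid\mathcal F_t].$$

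These martingales are bounded and continuous, and they vanish on $[0,T/2]$.

For $t<T/2$, we have $Y_t-M_t(\theta)=6\kappa\le z(\theta)$, with equality on $\{X=0\}$. At time $T$, we have $Y_T-M_T(\theta)\le z(\theta)$, with equality on $\{X\ge1\}$.

Now let $t\in[t_j,t_{j+1})$. If $X<j$ or $j=m$, then $X$ is known at time $t$. On $\{X\ge j\}$ with $j<m$, condition (8.1) gives $E[X\mid\mathcal F_{t_{j+1}}]\le j+4$. So $E[X\mid\mathcal F_t]\le X+4$ in all cases, and

$$Y_t-M_t(\theta)\le\kappa\big(7+E[X\mid\mathcal F_t]\big)-6\kappa\le\kappa(5+X)\le z(\theta).$$

By continuity of $M(\theta)$, we conclude that $Z(\theta)=z(\theta)$ a.s. □

For $q\in(0,2^{-m}]$, $\beta\in(0,1/4]$ and $\omega\in\Theta$, define a law $\nu_\omega$ as follows:

- $\nu_\omega(X\ge j)=q2^{m-j}$ for $1\le j\le m$;
- $I$ is uniform and independent of $X$;
- given $(X,I)$, the sign $\xi$ has mean $-\beta\omega_I1_{\{X=m\}}$.

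This law has full support. Given $X\ge j$, the variable $X-j$ is stochastically dominated by a variable $X^\circ$ with $P[X^\circ\ge i]=2^{-i}$ for $i=0,1,\dots$. We have $E[X^\circ]=1$ and $E[(X^\circ)^2]=3$. In particular, (8.1) holds, and Lemma 8.1 provides a model for each $\omega$.

If $\omega$ and $\omega'$ differ in exactly one coordinate, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(\nu_\omega^{\otimes n},\nu_{\omega'}^{\otimes n})=\frac{nq\beta}k\log\frac{1+\beta}{1-\beta}\le\frac{3nq\beta^2}k.\tag{8.2}$$

### 8.2 Proof of Theorem 5.1

Take $\beta=1/(m+3)$ and $q=k(m+3)^2/(6n)$. The integers $m$ and $k$ will be chosen in Step 3 so that $q\le2^{-m}$.

*Step 1: A consequence of validity.* Fix $\omega$, and write $E_\omega$ and $\operatorname{Var}_\omega$ for mean and variance under $\nu_\omega$. Put

$$L:=1+2\lambda\big(z(\omega)-E_\omega[z(\omega)]\big).$$

Since $E_\omega[z(\omega)]\le7\kappa$, we have $L\ge3/4$. Thus $L$ is the density, with respect to $\nu_\omega$, of a law $\tilde\nu$ with full support.

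Let $L_j$ be the minimum of $L$ on $\{X\ge j\}$. On this event,

$$L_j\le L\le L_j+2\lambda\kappa(X-j+2)\le L_j(X-j+5)/3 .$$

Hence $E_{\tilde\nu}[X-j\mid X\ge j]\le E[X^\circ(X^\circ+5)]/3=8/3$, and Lemma 8.1 applies to $\tilde\nu$.

On $\{X=m\}$, we have $L=w+2\lambda\kappa\omega_I\xi$ with a constant $w\ge1+2\lambda\kappa(m-1)\ge2\lambda\kappa(m+3)$. So for each $i$,

$$E_\omega[L\,\omega_i\xi\mid X=m,I=i]=-\beta w+2\lambda\kappa\le0 .$$

It follows that $\omega$ minimises $\theta\mapsto E_{\tilde\nu}[z(\theta)]$. The model belonging to $\tilde\nu$ therefore has the value $E_{\tilde\nu}[z(\omega)]$.

The same data sets have positive probability under $\nu_\omega$ and $\tilde\nu$. For each of them, a valid rule must thus satisfy $E_{\tilde\nu}[\hat U-z(\omega)]\ge0$. Expanding the variance, we obtain in the model belonging to $\nu_\omega$ that

$$\begin{aligned}\mathcal Q_\lambda(\hat U)-\mathcal Q_\lambda^*&\ge\mathcal Q_\lambda(\hat U)-\mathcal Q_\lambda(z(\omega))\\&=E_{\tilde\nu}[\hat U-z(\omega)]+\lambda\operatorname{Var}_\omega[\hat U-z(\omega)]\ \ge\ \lambda\operatorname{Var}_\omega[\hat U-z(\omega)].\end{aligned}\tag{8.3}$$

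*Step 2: Reduction to testing.* We use Assouad's method; see Tsybakov [22, Sect. 2.7]. On $\{X=m,I=i\}$, we can write $\hat U=c_i+d_i\xi$, where $c_i$ and $d_i$ depend only on the training data. Put $\hat\omega_i=1$ if $d_i\ge0$ and $\hat\omega_i=-1$ otherwise. Let $\mathcal H$ be the number of indices with $\hat\omega_i\ne\omega_i$. Conditioning on $(X,I)$ gives

$$\operatorname{Var}_\omega[\hat U-z(\omega)]\ge\frac qk(1-\beta^2)\sum_{i=1}^k(d_i-\kappa\omega_i)^2\ge\frac{15}{16}\kappa^2q\,\frac{\mathcal H}k.\tag{8.4}$$

The right-hand side of (8.2) equals $1/2$. By Pinsker's inequality, the sample laws of neighbouring sign vectors are within $1/2$ in total variation. Averaged over $\omega$, each coordinate is therefore misidentified with probability at least $1/4$. So for some $\omega$, the mean of $\mathcal H$ is at least $k/4$. As $\mathcal H\le k$, the event $\{\mathcal H\ge k/8\}$ then has probability at least $1/7$. On this event, (8.3) and (8.4) give

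$$\mathcal Q_\lambda(\hat U)-\mathcal Q^*_\lambda\ge\lambda\kappa^2q/9.\tag{8.5}$$

*Step 3: Choice of the parameters.* We have $|z(\theta)-z(\theta')|=2\kappa1_{\{X=m,\ \theta_I\ne\theta'_I\}}$. The $L^p$-distances thus do not depend on $\omega$ and are at most $\varepsilon_0=2\kappa q^{1/p}$. Since $\log|\Theta|\le k$, the entropy condition holds whenever $k\le\varepsilon_0^{-\ell}$. With $t=6n/(m+3)^2$, so that $q=k/t$, this is ensured by

$$k=\big\lfloor\big((2\kappa)^{-p}t\big)^{\ell/(p+\ell)}\big\rfloor .$$

Then $q$ is of exact order $t^{-p/(p+\ell)}$ as $t\to\infty$.

For the first assertion, take $m=\lfloor\frac p{2(p+\ell)}\log_2n\rfloor$. For large $n$, we have $m,k\ge1$ and $q\le2^{-m}$, and $t$ is of exact order $n/\log^2n$. For the second assertion, take $m=1$. Then $z(\theta)\le8\kappa\le B$, $t=3n/8$, and $q\le1/2$ for large $n$. In both cases, (8.5) is the required bound. □

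### 8.3 Proof of Proposition 5.2

1) Use the two models of Sect. 8.1 with $m=k=1$, $q=1/2$ and $\beta=1/(4\sqrt n)$. Then $z(\theta)=6\kappa+2\kappa1_{\{X=1,\xi=\theta\}}$. Under $\nu_\omega$, the event in the indicator has probability $\alpha=(1-\beta\omega\theta)/4<1/2$, and

$$\mathcal Q_\lambda(z(\theta))=6\kappa+2\kappa\alpha+4\lambda\kappa^2\alpha(1-\alpha).$$

Choosing $\theta\ne\omega$ therefore costs at least $\kappa\beta$. By (8.2) and Pinsker's inequality, every selector makes this choice with probability at least $1/4$ in one of the two models.

2) Let $Y=0$, and choose $F\in\mathcal F_{T/2}$ with $P[F]=1/(2n)$. Put $M_t=c1_F(W_t-W_{t\wedge T/2})$, with $c$ chosen so that $Z=\sup_t(-M_t)$ satisfies $E[Z^2]=1$. Since $Z$ vanishes off $F$, we have $(E[Z])^2\le P[F]$, and so $\operatorname{Var}[Z]\ge1/2$.

Let the two martingales be $(M,0)$ in the first model and $(0,M)$ in the second. In both models, $\mathcal Q^*_\lambda=0$, and all training data vanish with probability at least $1/2$. For these data, one of the two weights is at least $1/2$. In the model where that weight multiplies $Z$, we get $\mathcal Q_\lambda(\hat U)\ge\lambda/8$. □

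## Appendix

We use Bernstein's inequality in the following form.

**Theorem A.1** *Let $k$ be a symmetric function of two independent paths with $|k-E[k]|\le c$ and $\operatorname{Var}[k]\le v$. Put $r=\lfloor n/2\rfloor$. For $u>0$ and either choice of sign, with probability at least $1-e^{-u}$,*

$$\pm\big(U_n(k)-E[k]\big)\le\sqrt{\frac{2vu}r}+\frac{cu}{3r}.$$

*For the sample mean of a function of one path, the same holds with $r=n$.*

For sample means, this is Boucheron et al. [9, Theorem 2.10]. The statistic $U_n(k)$ is an average, over permutations, of means of $r$ independent copies of $k$. By Jensen's inequality, the same exponential moment bound therefore applies to it; see Hoeffding [14, Sect. 5].

## References

1. Audibert, J.-Y.: Progressive mixture rules are deviation suboptimal. In: Advances in Neural Information Processing Systems 20 (2008)
2. Bartl, D., Mendelson, S.: Uniform mean estimation via generic chaining. Preprint (2025)
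3. Belomestny, D.: Solving optimal stopping problems via empirical dual optimization. Ann. Appl. Probab. **23**, 1988–2019 (2013)
4. Belomestny, D., Bender, C., Schoenmakers, J.: Solving optimal stopping problems via randomization and empirical dual optimization. Math. Oper. Res. **48**, 1454–1480 (2023)
5. Belomestny, D., Hildebrand, R., Schoenmakers, J.: Optimal stopping via pathwise dual empirical maximisation. Appl. Math. Optim. **79**, 715–741 (2019)
6. Belomestny, D., Hübner, T., Krätschmer, V.: Solving optimal stopping problems under model uncertainty via empirical dual optimisation. Finance Stoch. **26**, 461–503 (2022)
7. Belomestny, D., Iosipoi, L., Paris, Q., Zhivotovskiy, N.: Empirical variance minimization with applications in variance reduction and optimal control. Bernoulli **28**, 1382–1407 (2022); see also arXiv:1712.04667
8. Belomestny, D., Krätschmer, V.: Optimal stopping under model uncertainty: randomized stopping times approach. Ann. Appl. Probab. **26**, 1260–1295 (2016)
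9. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press, Oxford (2013)
10. Dai, D., Rigollet, P., Zhang, T.: Deviation optimal learning using greedy Q-aggregation. Ann. Stat. **40**, 1878–1905 (2012)
11. Desai, V.V., Farias, V.F., Moallemi, C.C.: Pathwise optimization for optimal stopping problems. Manag. Sci. **58**, 2292–2308 (2012)
12. Edmunds, D.E., Triebel, H.: Function Spaces, Entropy Numbers, Differential Operators. Cambridge University Press, Cambridge (1996)
13. Haugh, M.B., Kogan, L.: Pricing American options: a duality approach. Oper. Res. **52**, 258–270 (2004)
14. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)
15. Juditsky, A., Rigollet, P., Tsybakov, A.B.: Learning by mirror averaging. Ann. Stat. **36**, 2183–2206 (2008)
16. Kanade, V., Rebeschini, P., Vaškevičius, T.: Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461 (2022)
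17. Liang, T., Rakhlin, A., Sridharan, K.: Learning with square loss: localization through offset Rademacher complexity. In: Proceedings of the 28th Conference on Learning Theory (2015)
18. Mendelson, S.: On aggregation for heavy-tailed classes. Probab. Theory Relat. Fields **168**, 641–674 (2017)
19. Mourtada, J., Vaškevičius, T., Zhivotovskiy, N.: Distribution-free robust linear regression. Math. Stat. Learn. **4**, 253–292 (2021)
20. Rakhlin, A., Sridharan, K., Tsybakov, A.B.: Empirical entropy, minimax regret and minimax risk. Bernoulli **23**, 789–824 (2017)
21. Rogers, L.C.G.: Monte Carlo valuation of American options. Math. Finance **12**, 271–286 (2002)
22. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
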